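# RATIONAL LEAST SQUARES — THE LEVENBERG ALGORITHM AND THE LOGISTIC MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osborne proved that the finite limit points of his form of the Levenberg algorithm are stationary if the Hessian is locally bounded, and named rational fitting as a case in which this hypothesis can fail. It is shown here that, with the column scaling used in his program, the conclusion fails too. When a pole and a zero approach a data point, the relative step length follows a perturbed logistic map with parameter DECR⁻², where DECR is the factor used to reduce the damping. For almost all data and every DECR > 1/2, an open set of starting points is drawn to non-stationary limits while the damping tends to zero. Under an explicit sign condition this also happens at the recommended value DECR = 1/2. For smaller DECR the trapping region leaks, although some starting points are still captured. A modified algorithm is given for which all finite limit points are stationary, including those at which denominators vanish, provided that the denominator degree exceeds the numerator degree by at most one.

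## 1. Introduction

The problem to be considered is that of minimising $F(x)=\|f(x)\|^2$, where

$$f_j(x)=\frac{P(t_j)}{Q(t_j)}-y_j,\qquad P(t)=\sum_{l=0}^m \xi_{l+1}t^l,\qquad Q(t)=1+\sum_{l=1}^k\xi_{m+1+l}t^l. \tag{1.1}$$

Here $t_1,\dots,t_n$ are distinct, $k\ge1$, and $x=(\xi_1,\dots,\xi_p)$ with $p=m+k+1<n$. Let $A$ be the Jacobian of $f$. The correction of Levenberg [6] and Marquardt [7] is given by

$$(A^TA+\gamma^2B^TB)h=-A^Tf. \tag{1.2}$$

Osborne [12] accepts it if

$$F(x)-F(x+h)\ge2\sigma\pi,\qquad \pi=-f^TAh=\|Ah\|^2+\gamma^2\|Bh\|^2. \tag{1.3}$$

After a rejection $\gamma$ is multiplied by EXPND $>1$ and a new trial is made. The accepted $\gamma$ is carried to the next iteration, and is multiplied by DECR $\in(0,1)$ if the first trial succeeded. His program takes

$$B=\{\operatorname{diag}(A^TA)\}^{1/2} \tag{1.4}$$

and $\sigma=10^{-4}$, and he recommends EXPND = 1.5, DECR = .5, and the initial value $\gamma_0=1$. We allow any $\gamma_0>0$ and any $\sigma\in(0,\frac12)$, so that a Gauss–Newton step on a linear problem passes the test. A trial with a zero denominator is rejected, arithmetic is exact, and stopping tests are ignored until section 4.

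Corollary 2.1 of [12] assumes that $\nabla^2F$ is bounded in bounded regions, and the remark following it observes that rational fitting need not comply. The question taken up here is what the algorithm then does. Since $F$ decreases, a pole can approach a data point only in company with a zero. We ask whether such a pair can stop there while further descent is available.

To make this precise write $f_j=N_j/Q_j$, where $Q_j=Q(t_j)$ and $N_j=P(t_j)-y_jQ(t_j)$ are affine in $x$, with gradients $b_j$ and $a_j$ respectively. Given $x^*$, put

$$S=\{j:Q_j(x^*)=0\},\qquad G_S=\sum_{j\notin S}f_j^2.$$

We call $x^*$ *stationary* if $N_j(x^*)=0$ for $j\in S$ and

$$\nabla G_S(x^*)\in\operatorname{span}\{a_j:j\in S\}. \tag{1.5}$$

This is the Lagrange condition for fitting the remaining data subject to interpolation on $S$. For $S$ empty it reduces to $\nabla F(x^*)=0$.

In section 2 it is shown that the algorithm (1.2)–(1.4) can converge to non-stationary points, and that the character of the failure changes at DECR = 1/2. A remedy is given in section 3. Section 4 contains an example, and a corresponding failure for the trust region rule of Moré [11] with exact subproblem solutions and an interval of initial radii.

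*Remark (i)*

Later convergence analyses, for example [2, 11], assume smooth residuals and do not cover these limit points. Non-stationary limits of Newton's method with a line search, at points where the Jacobian is singular, are discussed by Powell [14] and by Byrd, Marazzi and Nocedal [3]. Mascarenhas [8] constructs a smooth problem on which the Gauss–Newton method with exact line searches diverges. Asl and Overton [1] find a failure of the gradient method, governed by a line search parameter, on a nonsmooth convex function. The present failure differs in that the method is damped, the model is a standard one, and the data are almost arbitrary.

*Remark (ii)*

Nearly cancelling poles and zeros are familiar as Froissart doublets [5], and the discrete rational least squares problem need not have a solution [13]. McClatchey [10] gives conditions under which a descent sequence clustering at a singularity of a bounded rational function converges to it. Transtrum and Sethna [15] point out that (1.4) gives too little damping when a column of $A$ becomes small. Here the difficulty is that all the columns become large together. The properties of the logistic map that guide the argument, and the use of nested intervals in Theorem 2.2, are classical [4, 9].

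## 2. The algorithm near a pole

We first compute a single step near a cancellation, then show that the pole cannot pass the data point, and finally sum the steps. Row $j$ of $A$ is $(a_j-f_jb_j)^T/Q_j$, and substitution gives the exact formula

$$f_j(x+h)=f_j(x)+\frac{(Ah)_j}{1+b_j^Th/Q_j(x)}. \tag{2.1}$$

Select a data point, numbered 1, with $t_1\ne0$ and $y_1\ne0$, and let

$$Z=\{x:P(t_1)=Q(t_1)=0,\ Q(t_j)\ne0\text{ for }j>1\}.$$

No component of $a_1$ vanishes. With the scaling (1.4) the algorithm is invariant under diagonal changes of variable, so we may suppose that

$$a_1=e=(1,\dots,1)^T,\qquad b_1=b=(0,\dots,0,-1/y_1,\dots,-1/y_1)^T.$$

Let $J$ be the Jacobian of $(f_2,\dots,f_n)$, and put

$$G=\sum_{j>1}f_j^2,\quad g=\tfrac12\nabla G,\quad H=\tfrac12\nabla^2G,\quad \Pi=I-ee^T/p,\quad c=b^T\Pi g.$$

A point of $Z$ at which $c\ne0$ is not stationary. In fact, on the line through it in the direction $\Pi b$ we have $f_1=0$, so that $F$ extends smoothly along this line with slope $2c$.

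Fix $\bar x\in Z$ with $\bar c=c(\bar x)\ne0$. Denoting values at $\bar x$ by a bar, set $\bar\kappa=e^Tb/p$, $\bar\mu=-e^T\bar g/p$, and

$$\chi=\bar\mu^2\|\Pi b\|^2+\frac{2\bar\mu\bar c}{y_1}-\frac{b^T\Pi\bar H\Pi\bar g}{2\bar c}. \tag{2.2}$$

Write $u=f_1(x)$ and $q=Q_1(x)$. Starting points will be taken in the non-empty open wedge

$$V_\varepsilon=\{x:\|x-\bar x\|<\varepsilon,\ |u|<\varepsilon,\ \bar cq>0\}.$$

Changing the signs of $N_1$, $Q_1$ and $x$ reverses $\bar c$ and preserves $e$, $b$, $\chi$ and $\bar cq$. We therefore assume $\bar c>0$ in the proofs.

For a trial with parameter $\gamma$ define

$$\tau=\frac{q^2}{\gamma^2},\qquad s=\frac q{\gamma^2},\qquad X=\bar cs,\qquad d=-\frac{b^Th}{q},\qquad \omega=\|x-\bar x\|+|u|+\tau.$$

The first row of $A$ is $v^T/q$ with $v=e-ub$, and $B^2=M/q^2$ with $M=\operatorname{diag}(vv^T+q^2J^TJ)$. Let $\ell=u+v^Th/q$ be the linearised value of $f_1$, and put $\mu=\ell/q$ and $W=(M+\tau J^TJ)^{-1}$. Then (1.2) becomes

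$$h=-\tau W(g+\mu v). \tag{2.3}$$

Taking scalar products with $v$ and with $b$ gives

$$\mu=\frac{u/s-v^TWg}{v^TWv+\gamma^2},\qquad d=sC+\kappa u, \tag{2.4}$$

where

$$\kappa=\frac{b^TWv}{v^TWv+\gamma^2},\qquad C=b^TWg-\kappa\,v^TWg.$$

By (2.1) the values of $q$ and $u$ at $x+h$ are

$$q'=(1-d)q,\qquad u'=\frac{\ell-du}{1-d}. \tag{2.5}$$

Unless otherwise stated, constants may depend on the data, on $\bar x$, and on the parameters of the algorithm.

LEMMA 2.1. *There are constants $c_0>0$ and $X_0\in(0,\frac12)$ such that the following hold for $\omega$ small enough.*

(i) $d=X+O(\omega(1+|X|))$, $\ \|h\|=O(\tau+|qu|)$, *and* $|\ell|\le\gamma^2|u|+O(|q|)$.

(ii) $\|g+\lambda v\|\ge c_0(1+|\lambda|)$ *for all real $\lambda$. In particular $\|\nabla F(x)\|\ge2c_0$. This part does not require $\tau$ to be small.*

(iii) *If $\gamma\le\gamma_0$ then $\tau+\ell^2+u^2=O(\pi)$ and, for $d\ne1$,*

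$$F(x)-F(x+h)\ge(1-O(\tau))\pi-(u'^2-\ell^2). \tag{2.6}$$

*If also $|X|\le X_0$, then (1.3) holds with strict inequality.*

PROOF. We have $M,W=I+O(\omega)$ and $v=e+O(\omega)$, so that $v^TWv\ge1$ and $C=\bar c+O(\omega+\gamma^2)$. As $s\gamma^2=q=O(\omega)$, part (i) follows from (2.3) and (2.4). Part (ii) holds because $\bar g$ and $e$ are independent, and $\nabla F=2(g+uv/q)$.

For (iii) note that $\pi\ge(\ell-u)^2+h^TMh/\tau$. By (2.3) and (ii), the last term is at least a constant multiple of $\tau(1+\mu^2)=\tau+\ell^2/\gamma^2$. This gives the first assertion, and also $\|h\|^2=O(\tau\pi)$. Now

$$F(x)-\|f+Ah\|^2=2\pi-\|Ah\|^2\ge\pi,$$

and linearising $f_2,\dots,f_n$ causes an error $O(\|h\|^2)$. This proves (2.6). Finally $u'=\ell+(\ell-u)d/(1-d)$, so $u'^2-\ell^2=O(|d|\pi)$ for $|d|\le\frac12$. Since $2\sigma<1$, the last assertion follows from (i). ∎

*Remark (i)*

Put $r=\mathrm{DECR}^{-2}$. After a success at the first trial, the next trial has

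$$X'=rX(1-d),\qquad d\approx X. \tag{2.7}$$

The pole passes $t_1$ only if $d>1$, while the logistic map $X\mapsto rX(1-X)$ has maximum $r/4$. Rejections only decrease $X$. The next lemma controls the errors in this argument, which matter at $r=4$.

LEMMA 2.2. *Let $r<4$, or let $r=4$ and $\chi<0$. Suppose that an accepted step has $0<X\le2$, $d<1$, and $\omega$ small enough. Then all trials in the next iteration have $0<X'\le2$, and the accepted one has $d'<1$.*

PROOF. Consider a sequence of such steps with $\omega\to0$, and use primes for the following iteration. We have $h=O(q)$, and $u'^2\le u^2+O(\|h\|)\to0$ because $F$ decreases. Every following trial satisfies

$$0<X'\le rX(1-d)=rX(1-X)+o(1)\le r/4+o(1), \tag{2.8}$$

so that $\omega'\to0$ and $d'=X'+o(1)$. This settles the case $r<4$.

Let $r=4$, and suppose that the accepted trials have $d'>1$ (the value 1 is inadmissible). Then (2.8) forces $X\to\frac12$ and $X'\to1$. Thus $\mu,\mu'\to\bar\mu$ and $\kappa,\kappa'\to\bar\kappa$, and with errors $o(q)$,

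$$q'=\frac q2,\quad \tau=\tau'=\frac q{2\bar c},\quad \gamma'^2-\gamma^2=-\frac{3\bar cq}2,\quad h=-\frac{q\,\Pi\bar g}{2\bar c}. \tag{2.9}$$

From $s'\le4s(1-d)$ and (2.4),

$$d'\le4\frac{C'}C(d-\kappa u)(1-d)+\kappa'u'\le\frac{C'}C(1-\kappa u)^2+\kappa'u'. \tag{2.10}$$

Regard $C$ as a smooth function of independent variables $(x,u,\tau,\gamma^2)$ near $(\bar x,0,0,0)$. Since (2.5) gives $u=O(q+|u'|)$, it follows that $0<d'-1=O(q+|u'|)$.

The second step is accepted, so the residual $u''$ which it produces tends to zero. Applying (2.5) to this step,

$$d'u'=q'\mu'+(d'-1)u''=\tfrac12\bar\mu q+o(q+|u'|).$$

Hence, using (2.5) for the first step also,

$$u'=\tfrac12\bar\mu q+o(q),\qquad u=\tfrac32\bar\mu q+o(q). \tag{2.11}$$

At $(\bar x,0,0,0)$ we have

$$\nabla_xC=\bar H\Pi b,\qquad \frac{\partial C}{\partial(\gamma^2)}=-\bar\kappa\bar\mu,\qquad \frac{\partial C}{\partial u}=-\bar\kappa\bar c-\bar\mu\|\Pi b\|^2-\frac{2\bar c}{y_1}.$$

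To obtain the last formula put $\gamma=0$ and write $C=(b-\kappa v)^TW(g+\mu_0v)$, with $\mu_0=-v^TWg/v^TWv$. This expression is stationary with respect to $\kappa$ and $\mu_0$. It remains to use $\partial v/\partial u=-b$, $\partial W/\partial u=2\operatorname{diag}(b)$, and $\operatorname{diag}(b)\Pi b=-(\bar\kappa+1/y_1)b$.

Equations (2.9) and (2.11) now give

$$C'-C=(\chi+\tfrac52\bar c\bar\kappa\bar\mu)q+o(q),\qquad -2\kappa u+\kappa'u'=-\tfrac52\bar\kappa\bar\mu q+o(q).$$

Substitution in (2.10) yields $d'-1\le\chi q/\bar c+o(q)<0$, which is a contradiction. ∎

THEOREM 2.1. *Let $\bar x\in Z$ and $\bar c\ne0$. Suppose that DECR $>\frac12$, or that DECR $=\frac12$ and $\chi<0$. Then for every neighbourhood $U$ of $\bar x$ there is an $\varepsilon>0$ such that, for all $x_1\in V_\varepsilon$, the algorithm (1.2)–(1.4) has the following properties.*

(i) *The iterates remain in $U$, and $Q_1(x_i)$ does not change sign.*

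(ii) *The iterates converge at least geometrically to a non-stationary point $x^*\in Z$, and $F(x_i)\to G(x^*)$.*

(iii) *The damping never exceeds $\gamma_0$ and tends to zero, while $\inf_i\|\nabla F(x_i)\|>0$.*

PROOF. Fix a small $\omega_0$. We show by induction that all trials have $\omega\le\omega_0$ and $0<X\le2$, and that all accepted steps have $d<1$. For small $\varepsilon$ this is true of the first iteration, where $X\le\bar cq_1/\gamma_0^2$. Assume it for the first $i$ iterations.

By Lemma 2.1, a rejected trial with $\gamma\le\gamma_0$ has $X>X_0$, and therefore

$$\gamma^2<\bar cq/X_0. \tag{2.12}$$

As $q=O(\omega_0)$, the damping cannot rise above $\gamma_0$. Put $X_*=X_0/\mathrm{EXPND}^2$. An iteration containing a rejection ends with $X\ge X_*$. It thus multiplies $q$ by at most $1-X_*/2$, and $\gamma^2$ by at most $2/X_*$. An iteration without a rejection multiplies $q$ by at most $1+O(\omega_0)$, and $\gamma^2$ by $1/r$.

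Choose $\beta>0$ so that $(1-X_*/2)(2/X_*)^\beta<1$. If $\omega_0$ is small enough, the value of $q\gamma^{2\beta}$ at the first trial is multiplied in each iteration by at most a fixed $\vartheta<1$. Lemma 2.2 gives the required conditions on $X$ and $d$ in iteration $i+1$. Since $q^{1+\beta}=q\gamma^{2\beta}(X/\bar c)^\beta$, we have

$$q_l^{1+\beta}=O(\vartheta^lq_1),\qquad l\le i+1. \tag{2.13}$$

Also $h_l=O(q_l)$, so that

$$\sum_{l\le i}\|h_l\|=O(\varepsilon^{1/(1+\beta)}),\qquad u_{i+1}^2\le u_1^2+G(x_1)-G(x_{i+1})=O(\varepsilon^{1/(1+\beta)}).$$

The constants do not depend on $i$. For small $\varepsilon$ this completes the induction and proves (i).

By (2.13) the iterates converge geometrically to a point $x^*\in Z$, and $c(x^*)\ne0$ by continuity. The test (1.3) implies $\pi_i\to0$, so $u_i\to0$ by Lemma 2.1(iii). This proves (ii). Finally, $\gamma$ is increased only when (2.12) holds, and is reduced in every iteration without a rejection. Thus $\gamma\to0$. The gradient bound is Lemma 2.1(ii). ∎

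The next result shows that the value $\frac12$ in Theorem 2.1 cannot be lowered, but that no choice of DECR removes the failure altogether.

THEOREM 2.2. *Let $\bar x\in Z$, $\bar c\ne0$, and DECR $\le\frac12$.*

(i) *Every $V_\varepsilon$ contains a starting point for which no trial is rejected and conclusions (ii) and (iii) of Theorem 2.1 hold.*

(ii) *If DECR $<\frac12$, there is a neighbourhood $U$ of $\bar x$ such that every $V_\varepsilon$ contains a non-empty open set from which $Q_1(x_i)$ changes sign and the iterates leave $U$.*

PROOF. Take $x_1=\bar x+\lambda\Pi b$ with $\lambda>0$, so that $u_1=0$. Consider for the moment the iteration in which every first trial is taken. Then $\gamma_i^2=\gamma_0^2r^{1-i}$ and $X_{i+1}=rX_i(1-d_i)$, with $r\ge4$. Call a step *short* if $X\le\frac12$, and *long* if $\eta\le1-d\le L\eta$. Here $L$ will be large, depending only on $r$, and $\eta$ is then chosen small. The symbol $o(1)$ refers to $\lambda\to0$ with these fixed, and $K$ denotes various constants independent of $\eta$.

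*Orbits of short and long steps.* We claim that along any such orbit $\omega=o(1)$ and $u=O(q)$, uniformly in its length. Argue by induction, assuming $\omega$ small at the preceding steps. Then $X\le r$, and a short step has $|d|\le0.6$ and multiplies $X$ by at least 1.6. We have both $q_i\le2^{i-1}q_1$ and $q_i=X_i\gamma_i^2/\bar c=O(r^{-i})$. Thus $\sum q_i$ and $\sum\|h_i\|$ are $o(1)$.

For $E_i=|u_i|/q_i$, Lemma 2.1 and (2.5) give

$$E_{i+1}\le\frac{K+(\gamma_i^2+|d_i|)E_i}{(1-d_i)^2}. \tag{2.14}$$

In a run of short steps all but a bounded number have $\gamma_i^2,|d_i|\le0.1$, and for these $E_{i+1}\le K+E_i/4$. Over any part of the run, therefore, $1+E$ grows by at most a factor $K$. A long step multiplies $1+E$ by at most $K\eta^{-2}$, and is followed by three short steps with $\gamma^2+|d|\le K\eta$. By (2.14), the values of $E$ at consecutive long steps satisfy $E_{\rm next}\le K(1+\eta E)$. If $K\eta\le\frac12$, all the $E_i$ are bounded by a constant depending on $\eta$. This completes the induction.

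All these steps pass (1.3) strictly. For $X\le X_0$ this is Lemma 2.1(iii). For $X>X_0$ we have $q=O(\tau)=O(\pi)$ and $u'^2-\ell^2=O(q^2)$, and (2.6) applies. The same argument covers one further step with $|1-d|\ge\eta$. These orbits are thus orbits of the algorithm.

*Choice of $\lambda$.* Suppose that, on a closed interval of values of $\lambda$, the orbit consists of short and long steps up to an index at which a run of short steps begins. Let $T(\lambda)$ be the first later index with $X>\frac12$. Suppose that $T(\lambda')\ge T(\lambda'')+2$, where $\lambda',\lambda''$ are the end points. This can be arranged for the first run, since there $T\to\infty$ as $\lambda\to0$.

Put $i=T(\lambda'')+1$. Move $\lambda$ from $\lambda'$ towards $\lambda''$ until one of the $X_l$ in the run, with $l<i$, first reaches $\frac12$. Since $X$ increases along the run, this one is $X_{i-1}$. During the motion $d_i$ varies continuously from at most 0.6 to $r/4+o(1)$. There is therefore a closed subinterval on which step $i$ is long, with $1-d_i$ equal to $\eta$ and $L\eta$ at its ends.

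At these ends the values of $X_{i+1}$ are in a ratio of at least $L/2$. The following run has $O(\log(1/\eta))$ steps, so along it $\sum|d_l|\le\sum X_l+o(1)\le2$. Its length is consequently $\log_r(1/X_{i+1})$, with an error bounded in terms of $r$ alone. For large $L$ the lengths at the two ends differ by at least 2, and the construction can be repeated.

A point common to the resulting nested intervals gives an infinite orbit of short and long steps. The estimates above show that it converges geometrically to a point of $Z$ near $\bar x$, with $u_i\to0$ and $\gamma_i\to0$. With Lemma 2.1(ii) this proves (i).

*Escape.* If $r>4$, take $\eta<(r/4-1)/2$ and choose $\lambda$ so that the first run ends with $d_i=(1+r/4)/2$. This step is accepted and makes $q$ negative, with $u=o(1)$. By continuity the same is true for nearby starting points.

Suppose that the subsequent iterates remain within a small fixed distance $\delta$ of $\bar x$. Since $F$ decreases, $u^2=O(\delta)+o(1)$. Write (2.3) as

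$$(M/\tau+J^TJ)h=-(g+\mu v).$$

Lemma 2.1(ii) shows that accepted trials have $\tau=O(\|h\|)=O(\delta)$. The whole lemma therefore applies to these trials and to the rejected trials immediately preceding them. For $X<0$ it gives $d\le X/2+O(\omega)<\frac12$, so $q$ stays negative. The damping stays at most $\gamma_0$, because a trial with $\gamma_0/\mathrm{EXPND}<\gamma\le\gamma_0$ has $\tau,|X|=O(\delta)$ and is accepted.

An iteration without a rejection now at least doubles $|X|$, and one with a rejection ends with $|X|\ge X_*=X_0/\mathrm{EXPND}^2$. Once an accepted trial has $|X|\ge X_*$, it has $d\le-X_*/4$, and the next accepted trial again has $|X|\ge X_*$. Thus $|q|$ ultimately grows geometrically, which is a contradiction. ∎

COROLLARY 2.1. *Let the $t_j$ be non-zero. For almost all $y\in\mathbb R^n$, and for each data point, $c\ne0$ on an open dense subset of the corresponding set $Z$. For such data the algorithm (1.2)–(1.4) has non-stationary limits for every choice of $\sigma\in(0,\frac12)$, $\gamma_0$, EXPND and DECR. If DECR $>\frac12$, they are reached from a non-empty open set.*

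PROOF. Let $y_1\ne0$, and let $\dot P$ be the derivative of the numerator in the direction $\Pi b$. It does not depend on $y_2,\dots,y_n$. Since $N_1$ is constant in this direction, $\dot P(t_1)=y_1\|\Pi b\|^2\ne0$. At the point of $Z$ given by $P=0$, $Q=1-t/t_1$,

$$c=-\sum_{j>1}\frac{y_j\dot P(t_j)}{1-t_j/t_1}.$$

As $\deg\dot P\le m<n-1$, this is a non-zero linear form in $y_2,\dots,y_n$. Where the form does not vanish, $c$ is a non-zero rational function on $Z$, which is open in an affine space. Theorems 2.1 and 2.2 now apply. ∎

*Remark (ii)*

We have not determined whether the captured set has positive measure when DECR $<\frac12$, or when DECR $=\frac12$ and $\chi\ge0$.

## 3. A modified algorithm

In section 2 the damping inherited from the previous iteration prevents any trial from reaching far past the singularity. This suggests limiting what may be inherited. Return to the original variables, and let the $B_i$ be any matrices with

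$$\|B_i\|=1,\qquad \|B_i^{-1}\|\le\alpha, \tag{3.1}$$

as in the theory of [12]. For example, (1.4) may be divided by its norm and any diagonal element below $1/\alpha$ raised to that value. Fix $\Gamma>0$ and put $\eta=1/(4n+2)$.

*Algorithm*

(i) Begin iteration $i$ with any $\gamma\in(0,\Gamma]$, for instance the smaller of $\Gamma$ and the value given by the usual rule.

(ii) Compute $h$ and $\pi$ from (1.2) and (1.3).

(iii) Find the largest $\lambda\in[\frac12,1]$ such that $|Q_j(x_i+\lambda h)|\ge\eta|Q_j(x_i)|$ for all $j$.

(iv) If $F(x_i)-F(x_i+\lambda h)\ge2\sigma\lambda\pi$, set $x_{i+1}=x_i+\lambda h$. Otherwise multiply $\gamma$ by EXPND and go to (ii).

Step (iii) allows a pole to pass a data point, but not to land very close to it. Each $j$ excludes from $[\frac12,1]$ a relatively open interval of length at most $2\eta/(1-\eta)<1/(2n)$, so $\lambda$ exists. The inner iteration terminates because, at a non-stationary point, $\lambda=1$ for large $\gamma$ and the decrease in $F$ is asymptotic to $2\pi$ as $\gamma\to\infty$ [12, Theorem 2.2].

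THEOREM 3.1. *Let $m\ge k-1$ and $0<\sigma<\frac12$, and assume (3.1). For arbitrary data and any starting point at which $F$ is defined, every finite limit point $x^*$ of the modified algorithm is stationary, and $\lim F(x_i)=G_S(x^*)$.*

PROOF. Pass to a subsequence on which $x_i\to x^*$ and $f(x_i)\to f^*$. Further subsequences will be taken as needed. For $j\in S$ we have $N_j=f_jQ_j\to0$. It must be shown that $f_j^*=0$ for $j\in S$ and that (1.5) holds. Suppose the contrary.

The first $m+1$ components of $v_j=a_j-f_jb_j$ are $1,t_j,\dots,t_j^m$, and $|S|\le k\le m+1$. Hence the equations

$$v_j^Tw=\beta_j\qquad(j\in S) \tag{3.2}$$

have a solution with $\|w\|=O(\max|\beta_j|)$. Put

$$T=\{j\in S:f_j^*=0\},\qquad \zeta_i=\min_{j\notin T}|Q_j(x_i)|.$$

We first find vectors $w_i$ with

$$\|w_i\|=O(\zeta_i),\qquad \|Aw_i\|=O(1),\qquad \liminf|f^TAw_i|>0. \tag{3.3}$$

If $T\ne S$, the minimum defining $\zeta_i$ may be assumed to occur at a fixed $j\in S\setminus T$. Take $\beta_j=Q_j$ in (3.2), and the other right hand sides zero. Then $Aw_i$ tends to the $j$th unit vector, and (3.3) follows. If $T=S$, then $\zeta_i$ is bounded away from zero and (1.5) fails. Take $w$ orthogonal to the $a_j$, $j\in S$, but not to $\nabla G_S(x^*)$. As $v_j^Tw\to0$, a correction tending to zero gives $v_j^Tw_i=0$ for $j\in S$, and again (3.3) follows.

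For every $w$, (1.2) gives

$$f^TAw=-(Ah)^TAw-\gamma^2(Bh)^TBw. \tag{3.4}$$

Thus $(f^TAw)^2\le\pi(\|Aw\|^2+\gamma^2\|w\|^2)$. By (3.3) there is a $c_1>0$ such that, for $K\ge1$ and large $i$,

$$\pi\ge c_1/K^2\quad\text{whenever}\quad\gamma\zeta_i\le\mathrm{EXPND}\cdot K. \tag{3.5}$$

Now consider a trial with $K\le\gamma\zeta_i\le\mathrm{EXPND}\cdot K$. In what follows the constants in $O$ are independent of $K$, and $o(1)$ refers to $i\to\infty$ with $K$ fixed. Put $z=Ah$ and $\delta_j=b_j^Th/Q_j$. Then

$$\|z\|^2\le\pi\le F(x_1),\qquad \|h\|\le\alpha\zeta_i\sqrt\pi/K.$$

By (2.1) and step (iii),

$$R_j=f_j(x_i+\lambda h)-f_j-\lambda z_j=-\frac{\lambda^2z_j\delta_j}{1+\lambda\delta_j}=O\bigl(|z_j|\min(1,|\delta_j|)\bigr).$$

We may assume that each ratio $|Q_j(x_i)|/\zeta_i$ either is bounded away from zero or tends to zero. In the first case $\delta_j=O(\sqrt\pi/K)$, and so $R_j=O(\pi/K)$. In the second case $j\in T$. Use in (3.4) the solution of (3.2) with $\beta_j=Q_j$ and the other right hand sides zero. This gives

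$$f_j+z_j=O(|Q_j|(1+\gamma))=o(1).$$

Since $f_j\to0$, both $z_j$ and $R_j$ are $o(1)$.

We have $F(x_i)-\|f+\lambda z\|^2=2\lambda\pi-\lambda^2\|z\|^2\ge\lambda\pi$, and therefore

$$F(x_i)-F(x_i+\lambda h)\ge\lambda\pi-O(\pi/K)-o(1).$$

Fix $K$ so large that $K\ge\Gamma\sup\zeta_i$ and the term $O(\pi/K)$ is at most $(1-2\sigma)\pi/4$. By (3.5), every trial in the range considered is accepted for large $i$. The inner iteration starts with $\gamma\zeta_i\le K$ and cannot jump over this range. The accepted step thus satisfies (3.5), and reduces $F$ by at least $\sigma c_1/K^2$. This cannot happen infinitely often. ∎

*Remark (i)*

No bound on $A$ or $\nabla^2F$ is used, and several denominators may vanish at unrelated rates. As in [12], it is not asserted that the iterates are bounded.

## 4. Implementation notes

*Note (i)*

The program in [12] gives an error return if $\gamma>10^6$, or if the length of a column of $A$ is less than $10^{-6}$ times the Euclidean norm of $A$. In Theorem 2.1 the first test is never met. The second is not met for small $\varepsilon$ provided that, in the original variables, all components of $a_1/\|a_1\|$ exceed $10^{-6}$ in modulus. Since $\pi_i\to0$, the program reports successful termination if it is allowed enough iterations.

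There is no conflict with the theorems of [12], which refer to the normalised parameter $\gamma\|B\|$. This is of order $\tau^{-1/2}$ and tends to infinity. The exceptional case of that theory does occur, but the program tests a different quantity.

*Note (ii)*

Moré's rule [11] minimises $\|f+Ah\|$ subject to $\|Bh\|\le\Delta$, where each element of the diagonal matrix $B$ is the greatest length so far of the corresponding column. If the constraint is active with $\gamma>0$, and

$$\rho=\frac{F(x)-F(x+h)}{F(x)-\|f+Ah\|^2}$$

lies in $(\frac14,\frac34)$, then the step is accepted and $\Delta$ is unchanged. This rule can also be trapped.

THEOREM 4.1. *Let $\bar x\in Z$ and $\bar c\ne0$. In the variables of section 2, let $\delta=|\bar c|\Delta/\|\Pi\bar g\|$ satisfy*

$$(1-\delta)^3<\delta^2,\qquad \delta<2\sqrt3-3,$$

*as is the case for $0.431\le\delta\le0.464$. Suppose that the constrained subproblems are solved exactly, with initial radius $\Delta$. If $\varepsilon$ is small, $x_1\in V_\varepsilon$, and $|q_1|<\varepsilon u_1^2$, then every step is accepted, the radius never changes, and the iterates converge to a non-stationary point of $Z$.*

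PROOF. Consider a point of $V_{\varepsilon'}$ with $q<\varepsilon'u^2$ at which (1.4) holds, and let $\varepsilon'\to0$. For $s$ in a compact subset of $(0,\infty)$, equations (2.3) and (2.4) give $\|Bh\|=s\|\Pi\bar g\|+o(1)$. As $\|Bh\|$ decreases with $\gamma$, the constraint is active with $\gamma>0$, and $d=\delta+o(1)$.

Put $\theta=\delta/(1-\delta)$, so that the hypotheses give $\frac12<1-\delta<\theta^2<\frac34$. Both $\ell$ and $h$ are $O(q)=o(u^2)$. By (2.5),

$$u'/u=-\theta+o(1),\qquad q'/q=1-\delta+o(1),\qquad \rho=1-\theta^2+o(1).$$

The step is therefore accepted with $\Delta$ unchanged, and each of $q$, $|u|$ and $q/u^2$ is multiplied by a factor bounded below 1. The column lengths $(1+o(1))/q$ increase, so (1.4) holds at the new point. The steps sum to $O(q_1)$, and the argument repeats with $\varepsilon'=O(\varepsilon)$. The limit lies in $Z$ and has $c\ne0$. ∎

The inexact subproblem solutions and default initial radius of particular programs are not covered by this theorem.

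To illustrate the critical case of Theorem 2.1, consider the model $\xi_1/(1+\xi_2t)$ with positive data $y_j$ and $0<t_1<t_j$ for $j>1$. Here $Z$ is the single point $\xi_1=0$, $\xi_2=-1/t_1$. Put $\theta_j=t_j/t_1$. In the variables of section 2, with $w=(1,-1)^T$,

$$f_j(\bar x+\lambda w)=\frac{\lambda}{1-\theta_j+\theta_j\lambda/y_1}-y_j,\qquad j>1.$$

The second component of $\bar g$ is zero, so that $\bar\mu=-y_1\bar c$, $\Pi b=w/(2y_1)$ and $\Pi\bar g=y_1\bar cw$. Differentiating twice and using (2.2),

$$\bar c=\frac1{2y_1}\sum_{j>1}\frac{y_j}{\theta_j-1}>0,\qquad \chi=-\frac32\bar c^2-\frac14\sum_{j>1}\frac{1+2\theta_jy_j/y_1}{(\theta_j-1)^2}<0.$$

Thus, for *every* such set of data, the algorithm with the parameters recommended in [12] fails on an open set of starting points.

For instance, take $t=(1,2,3)$ and $y=(15,5,3)$, which are fitted exactly by $(\xi_1,\xi_2)=(-15,-2)$. For some $\varepsilon>0$, every start with

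$$0<1+\xi_2<\varepsilon,\qquad \left|\frac{\xi_1}{1+\xi_2}-15\right|<\varepsilon$$

leads to the limit $(0,-1)$, with $\gamma\to0$ and $F\to34$. Along the straight segment from this limit to the solution, $F$ decreases monotonically from 34 to zero.
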